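# The Stochastic Response Dynamic with Lopsided Payoffs: Thresholds for Dominant Actions and Capacity Constrained Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Gandhi's stochastic response dynamic is claimed to concentrate on Nash equilibrium, as its noise vanishes, in every continuous, strictly quasiconcave, Nash connected game. We show that the claim fails in two classes of dominance solvable games with scalar actions, and we find a threshold for the failure in each.

In the first class every player has the strictly dominant action $0$, and a better reply to an action at distance $r$ from $0$ lies within distance $r+R(r)$. The dynamic finds equilibrium in all such games if and only if $\int_0 dr/R(r)=\infty$.

The second class consists of linear demand Bertrand markets with binding capacity constraints, in which every profit function has a sufficiently lopsided kink. When competition is only between firms whose kinks lean in opposite directions, an explicit function $\kappa$ of the cross-price effects decides the outcome. The equilibrium receives limiting probability one if $\kappa<1$ and zero if $\kappa>1$. Failure occurs with three firms and, given enough firms, with arbitrarily weak competition.

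## 1 Introduction

The stochastic response dynamic [6] is a decentralized way to compute Nash equilibrium. Players take turns drawing a candidate action uniformly at random, and accept it with a logit probability that depends on a noise level $T$. The main theorem of [6] asserts that the stationary distribution $P^T$ concentrates on Nash equilibria as $T\to0$. Beyond continuity and strict quasiconcavity, it asks only for *Nash connectedness*: from every state, single player improvements can lead arbitrarily close to an equilibrium.

Much of the appeal of this assertion lies in how little it requires of the utility functions. The leading application in [6] is price competition under capacity constraints [5], where profits have kinks, and it is suggested there that the kinks help.

This paper shows that the shape of a utility function near its peak matters a great deal. A player on the steep side of a lopsided peak accepts candidates far away on the gentle side. His move can put an opponent on her own steep side, and play is then thrown away from equilibrium. Against this, accepted candidates become rare near equilibrium, so play lingers there. Our results determine which effect wins in two settings.

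1. **Dominant actions.** An integral test on how far better replies can overshoot is necessary and sufficient to guarantee convergence (Theorem 1). In particular, the dynamic misses the dominant action equilibrium of the two player game on $[-1,1]^2$ with
$$u_1=-x_1^4-(x_1x_2)^+,\qquad u_2=-x_2^4-(x_1x_2)^-,\tag{1}$$
where $t^\pm=\max(\pm t,0)$.

2. **Capacity constraints.** With linear demand and sufficiently lopsided kinks, the dynamic fails when $\kappa=\sum_j b_j/(1+b_j)>1$. Here $b_j$, assumed positive, is the effect of firm $j$'s price on firms whose kinks lean the other way, less its effect on firms whose kinks lean the same way. When the latter effect is absent, the dynamic succeeds for $\kappa<1$ (Theorem 2).

All these games are Nash connected, so the main theorem of [6] is false as stated. Its proof supposes that, for a Feller chain, the support of one ergodic distribution cannot strictly contain that of another. In our examples it does.

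The closest earlier work concerns the process without noise, which was introduced by Friedman and Mezzetti [4]. Dindoš and Mezzetti [3] prove its convergence in a class of aggregative games. They also give a two player example, with best responses of opposite slopes, in which it does not converge. Our best responses are constant, or increasing and contracting. Moreover, nonconvergence of paths does not settle the behavior of $P^T$. In our markets with $\kappa<1$, noiseless paths almost surely fail to converge and $P^T$ still concentrates on equilibrium.

Many other learning processes do converge under strategic complementarity [2, 7, 10]. Dominated actions are known to survive some evolutionary dynamics in finite games [8], whereas in (1) it is a dominant action that goes unlearned. Our proofs borrow the use of products of negative powers as Lyapunov functions from persistence theory (see [1]). The contest between repulsion and slow motion is familiar from intermittent maps [11].

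Section 2 reviews the dynamic, and section 3 treats dominant actions. Section 4 sets up the Bertrand market, section 5 derives its threshold, and section 6 proves the main theorem. Section 7 gives examples.

## 2 The Stochastic Response Dynamic

There are $n$ players, each with action set $[-1,1]$. Every utility function $u_i$ is continuous, and strictly quasiconcave in own action. We run the dynamic in continuous time.

**Algorithm 1** (The Stochastic Response Dynamic).

1. *Each player receives candidates $y$ from an independent Poisson process on $[0,\infty)\times[-1,1]$ with unit intensity.*
2. *Each candidate carries an independent uniform mark $U\in[0,1]$.*
3. *At state $x$, player $i$ switches to $y$ if $U<1/(1+e^{-\Delta/T})$, where $\Delta=u_i(y,x_{-i})-u_i(x)$. When $T=0$, he switches if $\Delta>0$.*

Observed at the arrival times of candidates, this is the chain of [6], and it has the same invariant distributions. For $T>0$ the $n$-step kernel dominates a multiple of Lebesgue measure. Hence there is a unique invariant distribution $P^T$. It has a density, since every coordinate is eventually replaced by a candidate.

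In a stationary process, the rate of entries into a set $D$ equals the rate of exits. We call this rate the *flux* of $D$.

**Lemma 1.** *Every weak limit point of $P^T$ as $T\to0$ is invariant for $T=0$. Further, let $\mu$ be invariant for some $T\ge0$, and let $D$ have flux $J$ under $\mu$.*

*(i) If from each point of $S\subset D$ the process leaves $D$ by time $t$ with probability at least $p$, then $\mu(S)\le Jt/p$.*

*(ii) If from each point of $D$ the process stays in $D$ through time $t$ with probability at least $p(t)$, then $\mu(D)\ge J\int_0^\infty p(t)\,dt$.*

*Proof.* Let $L_T$ be the generator and let $f$ be continuous. At most two candidates give $\Delta=0$. So by dominated convergence $L_Tf(x')\to L_0f(x)$ as $(T,x')\to(0,x)$. Thus $L_0f$ is continuous and $L_Tf\to L_0f$ uniformly, and we may pass to the limit in $\int L_Tf\,dP^T=0$.

For (i), the expected number of exits by time $t$ is $Jt$. For (ii), decompose the event of being in $D$ at a late time according to the time of the last entry. □

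## 3 Dominant Actions

In a finite game without noise, a player keeps a strictly dominant action forever once he draws it. With a continuum of actions he can only draw something close to it, and what matters is how far he can then be pushed.

**Definition 1.** *A* modulus *is a continuous nondecreasing function $R$ on $[0,1]$ with $R(0)=0$ and $R(r)\ge r$. A game belongs to $\mathcal G_R$ if $0$ is strictly dominant for every player, and $u_i(y,x_{-i})>u_i(x)$ implies $|y|\le|x_i|+R(|x_i|)$.*

Our examples combine a cost of leaving $0$ with a game of matching pennies. Write $m(x)=\min(|x_1|,|x_2|)$.

**Lemma 2.** *Let $R$ be a modulus with $\int_0^1dr/R(r)<\infty$, let $\nu\ge1$, and consider a game*
$$u_1=-|x_1|^\nu-F(x)\mathbf 1\{x_1x_2>0\},\qquad u_2=-|x_2|^\nu-F(x)\mathbf 1\{x_1x_2<0\}$$
*in which $F(x)\ge R(m(x))^\nu$. There is a constant $C$ such that, for all $T,\varepsilon\in(0,1]$,*
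$$P^T(m\le\varepsilon)\le C\int_0^\varepsilon\frac{dr}{R(r)}.\tag{2}$$

*Proof.* Since $r/R(r)\le\int_0^r ds/R(s)\to0$, we have $4r<R(r)\le1$ for all small $r>0$. Start at a state with $m$ positive and small, and put $\rho=R(m)$ and $\theta=\max(\rho,T^{1/\nu})$. We claim that, with probability at least $e^{-8}/128$, the process reaches $\{m\ge\rho/2\}$ by time $1/\theta$.

Call $-u_i$ the loss of player $i$. Off the axes, exactly one player pays the fine $F$. Each player has a *free side* of $0$, determined by the sign of his opponent's action. If $\max(|x_1|,|x_2|)>\rho$, let $i$ be a player attaining the maximum. Otherwise let $i$ be the fined player. Let $j$ be his opponent.

Call a candidate *remote* if $|y|>\theta$ and $U\ge e^{-(|y|^\nu-\theta^\nu)/T}$. A player whose loss is at most $\theta^\nu$ rejects every remote candidate. The other candidates reach each player at rate at most $2\theta+2T/\theta^{\nu-1}\le4\theta$.

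Consider the event that exactly two candidates that are not remote arrive by time $1/\theta$, with these properties:

- Both have $|y|\in[\theta/2,\theta]$ and $U<1/4$.
- The first goes to $i$ and lies on his free side.
- The second goes to $j$ and lies on the side that is free for her once $i$ has accepted the first.

This event has probability at least $e^{-8}(1/8)^2/2$. Suppose it occurs.

Before the first of these candidates, and as long as $j$ has not moved, there are two possibilities. Either $|x_i|>\rho$, or the state is the initial one, $i$ is fined, and $j$ has loss at most $\rho^\nu$. So if $j$ accepts a remote candidate in this period, both actions exceed $\rho$ in size and we are done.

Otherwise $i$ has loss at least $\rho^\nu$ when his candidate arrives. Then $\Delta\ge\rho^\nu-\theta^\nu\ge-T$, so he accepts it. He now has loss at most $\theta^\nu$ and stays put until $j$ moves. Player $j$ pays a fine of at least $\rho^\nu$, since neither action is smaller in size than the initial $m$. She therefore moves when her candidate arrives, or earlier to a remote one. This proves the claim.

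For small $r$, apply Lemma 1(i) to $S=\{r<m\le2r\}$ and $D=\{m\le2r\}$. Entering $D$ requires a candidate in $[-2r,2r]$, so $J\le8r$. Hence
$$P^T(S)\le \frac{Cr}{R(r)}\le 2C\int_{r/2}^r\frac{ds}{R(s)}.$$
Summing over $r=\varepsilon/2,\varepsilon/4,\dots$ proves (2) for small $\varepsilon$. Enlarging $C$ covers the rest. □

**Theorem 1.** *Let $R$ be a modulus. The distributions $P^T$ converge to the point mass at equilibrium in every game of $\mathcal G_R$ if and only if*
$$\int_0^1\frac{dr}{R(r)}=\infty.$$
*If the integral is finite, some two player game in $\mathcal G_R$ satisfies (2), so that every limit point of $P^T$ gives each dominant action probability zero.*

*Proof.* If the integral is finite, take $\nu=1$ and $F=R(m)$ in Lemma 2. Each loss is continuous and increases strictly with $|x_i|$ on both sides of $0$. A better reply $y$ satisfies $|y|<|x_i|+R(m(x))$, so the game lies in $\mathcal G_R$.

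Now suppose the integral diverges, and let $\mu$ be invariant for $T=0$. If $\mu$ is not the point mass at $0$, then after a change of sign $q=\mu(x_i>a)>0$ for some $i$ and some $a>0$.

Take $I=(r,r+h]\subset(0,a]$. Every point of $I$ is a better reply when $x_i>a$, so $\{x_i\in I\}$ is entered at rate at least $qh$. From any of its states it is left at rate at most $4R(r+h)$. Thus $\mu(x_i\in I)\ge qh/(4R(r+h))$. Summing over fine partitions gives $1\ge(q/4)\int_0^a dr/R(r)=\infty$, a contradiction. Lemma 1 finishes the proof. □

Overshooting by $r\log(e/r)$ is therefore always harmless, while overshooting by $r\log^2(e^2/r)$ is not.

The game (1) satisfies the hypotheses of Lemma 2 with $\nu=4$ and $R(r)=\sqrt r$, so $P^T(m\le\varepsilon)\le C\sqrt\varepsilon$. The same holds with $\nu=4l$ and $F=|x_1x_2|^l$ for any integer $l\ge1$. Those utilities are strictly concave in own action and $l-1$ times continuously differentiable.

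## 4 Capacity Constraints

We now take the profit function of [6, section 9], with linear demand and constant marginal costs. There are $n\ge2$ firms. Firm $i$ has capacity $k_i$, and $x_i\in[-1,1]$ is the deviation of its price from the market clearing price. Its demand and profit are
$$q_i=k_i-x_i+\sum_js_{ij}x_j,\qquad u_i=(k_i+\lambda_i+x_i)\min(q_i,k_i).\tag{3}$$
Thus $k_i+\lambda_i$ is its margin at the market clearing prices, and $\lambda_i$ is the shadow price of its capacity.

We assume $k_i,\lambda_i\ge2$. The matrix $(s_{ij})$ is nonnegative and irreducible, with zero diagonal and $\beta=\max_i\sum_js_{ij}<1$.

Profit has a kink at $x_i=\sum_js_{ij}x_j$. To the left of the kink its slope is $k_i$. To the right its slope is $-(\lambda_i+2x_i-\sum_js_{ij}x_j)$, which lies in $[-3\lambda_i,-\lambda_i/2]$. The kink is therefore the best response.

It follows that the best response map is an increasing contraction and that $x=0$ is the unique equilibrium. The game is Nash connected, because successive best responses converge. It is also dominance solvable, since each round of elimination shrinks the action sets by a factor $\beta$ or better.

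**Definition 2.** *Let $K>1$. Firm $i$ is* loose *if $k_i\ge K\lambda_i$, and* tight *if $\lambda_i\ge Kk_i$. The market is* $K$-lopsided *if every firm is of one of these two types.*

The capacity of a loose firm barely binds, so it loses little by pricing too high. A tight firm loses comparatively little by pricing too low.

We change signs so that every gentle side lies to the right. Put $\sigma_i=1$ for loose firms and $\sigma_i=-1$ for tight ones, and define
$$w_i=\sigma_ix_i,\qquad B_{ij}=-\sigma_i\sigma_js_{ij},\qquad z=w+Bw,\qquad r=\|w\|=\max_i|w_i|.$$
The best response of firm $i$ is now $w_i-z_i$. We always have $|z_i|\le2r$, and
$$|w_i|=r\ \text{ implies that } z_i \text{ has the sign of } w_i \text{ and } |z_i|\ge(1-\beta)r.\tag{4}$$
Finally, set $b_j=\sum_iB_{ij}$. We assume from now on that every $b_j$ is positive, and define
$$\kappa=\sum_j\frac{b_j}{1+b_j}.$$
Call the market *bipartite* if $s_{ij}=0$ whenever $i$ and $j$ have the same type. In that case $B\ge0$, and $b_j>0$ holds automatically.

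**Lemma 3.** *In a $K$-lopsided market, the better replies of firm $i$ form an interval with endpoint $w_i$.*

*(i) If $z_i>0$, the interval contains $(w_i-z_i,w_i)$ and lies in $(w_i-z_i-6z_i/K,\,w_i)$.*

*(ii) If $z_i<0$, it contains $(w_i,\,w_i+|z_i|+K|z_i|/6)\cap[-1,1]$.*

*Proof.* Let $g=\min(k_i,\lambda_i)$. As a function of $w_i$, profit rises with slope at least $Kg/2$ up to the best response. After that it falls with slope at most $3g$ in size. □

## 5 Where the Threshold Comes From

In a bipartite market, the open orthant $O=\{w: w_i>0\text{ for all }i\}$ offers a direct route to equilibrium. The number $\kappa$ measures how long play can stay on it.

**Lemma 4.** *Let the market be bipartite and $K$-lopsided, and let $T=0$. Put $b_j'=b_j+6(1+b_j)/K$ and $\kappa_K=\sum_jb_j'/(1+b_j')$. There is $c>0$ such that, from every point of $O$, the process stays in $O$ through time $t\ge1$ with probability at least $c\,t^{-\kappa_K}$.*

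*Proof.* In $O$ we have $z_j\ge w_j$. So firm $j$ accepts every positive candidate below $w_j$ and none above it. Until the exit from $O$, therefore, $w_j(t)$ equals the minimum $\xi_j(t)$ of its initial value and its positive candidates so far.

The processes $\xi_j$ are independent of each other and of the negative candidates. By Lemma 3, negative candidates are accepted at total rate at most $\sum_i(z_i-w_i+6z_i/K)=\sum_jb_j'w_j$. The probability of staying is thus at least
$$\prod_jE\exp\Big(-b_j'\int_0^t\xi_j(s)\,ds\Big).$$

Write $f(v,t)$ for one factor, with $b=b_j'$ and initial value $v$. It is the unique solution, continuous on $0\le v\le1$, of
$$\partial_tf(v,t)=\int_0^vf(y,t)\,dy-(1+b)\,v f(v,t),\qquad f(v,0)=1.$$
Let $\gamma=b/(1+b)$, and let $X$ have the Beta$(\gamma,1-\gamma)$ distribution, so that $EX^{l+1}/EX^l=(l+\gamma)/(l+1)$. Comparing power series shows that $f(v,t)=Ee^{-(1+b)vtX}$. Hence $f(v,t)\ge e^{-(1+b)}P(X\le1/t)\ge ct^{-\gamma}$. □

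If $\kappa<1$ and $K$ is large, a visit to $O$ has infinite expected length. The harder task is to show that no other route to equilibrium does materially better, even in the presence of noise.

## 6 The Main Result

In this section the market is $K$-lopsided but need not be bipartite. Unless we say otherwise, the positive constants $c$ and $C$ depend only on $B$ and on the exponents $\gamma_j$ below. They do not depend on $K$, $T$ or the starting state.

### 6.1 Phases

A candidate is an *error* if it is treated differently than it would be at $T=0$. This has probability at most $e^{-|\Delta|/T}$. On each side of the kink, profit has slope at least $1$ in size, so errors arrive at total rate at most $4nT$. Every other move is of one of three kinds:

- a *descent*, in which $z_i>0$ and the firm moves into $(w_i-z_i,w_i)$;
- a *slip*, in which $z_i>0$ and the firm moves past its best response;
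- a *rebound*, in which $z_i<0$ and the firm moves up.

By Lemma 3, slips occur at total rate at most $12nr/K$.

**Definition 3.** *A* phase *lasts from the starting time until the first time $\zeta$ at which there is an error, a slip, or a second rebound by some one firm.*

**Lemma 5.** *Let $0\le\gamma_j<b_j/(1+b_j)$ and $V(w)=\prod_j|w_j|^{-\gamma_j}$. From any $w\ne0$ with $V(w)<\infty$, and for any stopping time $\tau$,*
$$E[V(w_\tau);\tau<\zeta]\le CV(w),\qquad E\int_0^\zeta r_tV(w_t)\,dt\le CV(w).$$

*Proof.* Let
$$\mathcal Df(w)=\sum_i\int_{w_i-z_i^+}^{w_i}[f(y,w_{-i})-f(w)]\,dy$$
be the generator of the descents. We first construct $W$ with $cV\le W\le CV$ and
$$\mathcal DW-\tfrac12\sum_iz_i^-\,W\le-c\,rW.\tag{5}$$
Put $d=\max_jw_j^-$. For a small $\eta>0$, call $w$ *shallow* if $d\le\eta r$, and *deep* otherwise. A descent never decreases $d$ and never increases any $w_j^+$. So it takes deep states to deep states.

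*Shallow states.* Let $W_1=V\mathbf 1\{\text{shallow}\}$. At a shallow state, split the integral for firm $i$ into three parts.

- The part with $y>0$ is at most $Vw_i^+\gamma_i/(1-\gamma_i)$.
- The part with $-\eta r\le y\le0$ is at most $C\eta^{1-\gamma_i}rV$.
- Every $y<-\eta r$ makes the state deep. The set of such $y$ has length $(z_i^+-w_i-\eta r)^+\ge(Bw)_i-\eta r$, and the integrand there is $-V$.

Now $\sum_i(Bw)_i=\sum_jb_jw_j\ge\sum_jb_jw_j^+-C\eta r$. Therefore
$$\mathcal DW_1\le-V\sum_j\Big(b_j-\frac{\gamma_j}{1-\gamma_j}\Big)w_j^++C\eta^{1-\max_j\gamma_j}\,rV.$$
Each bracket is positive, and $\max_jw_j^+=r$. We fix $\eta$ so small that $\mathcal DW_1\le-crV$ at shallow states. At deep states $\mathcal DW_1=0$.

*Deep states.* Let $W_2=\psi Q\,\mathbf 1\{\text{deep}\}$, where $\eta'\in(0,1)$ and
$$\psi=1+\sum_j\frac{w_j^+}{d},\qquad Q=\prod_j\big(d^{-\gamma_j}+\eta'|w_j|^{-\gamma_j}\big).$$
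At deep states $1\le\psi\le1+n/\eta$ and $(\eta')^nV\le Q\le CV$.

A descent does not increase $\psi$ or any $d^{-\gamma_j}$. So a descent of firm $i$ to $y$ increases $Q$ by at most $\eta'd^{\gamma_i}(|y|^{-\gamma_i}-|w_i|^{-\gamma_i})^+Q$. These increases contribute at most $C\eta'rQ$ to $\mathcal DW_2$, with $C$ independent of $\eta'$.

Choose $l$ with $|w_l|=r$ and use (4). If $w_l>0$, every $y\in(\beta r,r)$ is a descent, and it lowers $\psi$ by at least $(r-y)/r$. This contributes at most $-(1-\beta)^2rQ/2$. If $w_l<0$, then $\tfrac12z_l^-W_2\ge(1-\beta)rQ/2$. So for small $\eta'$, the function $W_2$ satisfies (5) at deep states.

At shallow states $\mathcal DW_2\le CrV$, because $W_2\le CV$ and descents land in $[-r,r]$. Thus $W=W_1+\eta''W_2$ satisfies (5) everywhere, for small $\eta''>0$.

*Rebounds.* The average of $|y|^{-\gamma_i}$ over any interval with endpoint $w_i$ is at most $C|w_i|^{-\gamma_i}$. Hence the average of $W$ over the better replies of a firm is at most $(A/2)W(w)$, for a constant $A\ge2$.

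Let $N_t$ be the number of firms that have not yet rebounded, and set
$$Z_t=A^{N_t}W(w_t)\mathbf 1\{t<\zeta\}.$$
If $z_i<0$, better replies reach firm $i$ at rate at least $z_i^-$. They either multiply $Z$ by at most $1/2$ on average or send it to zero. Errors and slips also send it to zero, which only lowers the drift.

By (5), the drift of $Z$ is at most $-crZ$. So $Z_t+c\int_0^tr_sZ_s\,ds$ is a nonnegative supermartingale, and both bounds follow. □

The next lemma says that a phase almost always ends with a very large jump.

**Lemma 6.** *From any $w\ne0$, and for all $t,a>0$,*
$$P(\zeta\le t,\ \|w_\zeta\|\le a)\le C\big(Tt+1/K+\sqrt{at/K}+a\big).$$

*Proof.* We may assume $a\le1/2$. An error occurs by time $t$ with probability at most $4nTt$. By Lemma 5 with all $\gamma_j=0$, the phase ends in a slip with probability at most $(12n/K)E\int_0^\zeta r_s\,ds\le C/K$.

Let $v>0$. Candidates that would change some $z_i$ to a value in $[-v,v]$ arrive at rate at most $Cv$. A firm making its second rebound has already moved, so its current $z_i$ was set during the phase. Outside an event of probability $Cvt$, a second rebound by time $t$ therefore starts from $z_i<-v$.

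Consider a firm that has already rebounded and has $z_i<-v$. Any better reply that it receives ends the phase. If $w_i\ge a$, none of these lies in $[-a,a]$. Otherwise they fill an interval of length at least $\min(Kv/6,1/2)$, and the fraction in $[-a,a]$ is at most $12a/(Kv)+4a$. Taking $v=\sqrt{a/(Kt)}$ gives the result. □

### 6.2 Escape from Equilibrium

We will use the following observation several times. If $\|w\|>a$, then
$$P(\|w_s\|\le a\text{ for some }s\le t)\le2at,\tag{6}$$
because the largest coordinate needs a candidate in $[-a,a]$.

**Lemma 7.** *There are constants $K_1$ and $a_0\in(0,1)$ with the following property. Let $\tau_G$ be the hitting time of $G=\{w:\min_i|w_i|\ge a_0\}$. For each $\delta>0$ there is $C_\delta$ such that, from any state of norm $r>0$,*
$$P(\tau_G>C_\delta/r)\le\delta\qquad\text{whenever }K\ge K_1\text{ and }T\le r/C_\delta.$$

*Proof.* *One trial.* Apply Lemma 5 with a single positive exponent, placed on a largest coordinate. It shows that the norm falls to $r/L$ before $\zeta$ with probability at most $CL^{-c}$. If it does not fall so far, then $\int_0^\zeta r_t\,dt\ge\zeta r/L$. Lemma 5 with all $\gamma_j=0$ now gives a constant $C_1$ with $P(\zeta>C_1/r)\le1/4$.

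A *trial* runs until time $\min(\zeta,C_1/r)$. Let $r'$ be the norm at its end. By Lemma 6, for each $M$ there are positive $K_1,r_1,\alpha_1$ such that $P(r'>Mr)\ge1/2$ whenever $K\ge K_1$ and $T/\alpha_1\le r\le r_1$. By (6), $P(r/r'\ge s)\le2C_1/s$ for $s>1$. So for $0<\theta<1$,
$$E(r/r')^\theta\le M^{-\theta}+\frac12+\frac{2C_1\theta}{1-\theta}.$$
Fix $\theta$, and then $M$, so that the right side is at most $3/4$.

*Reaching norm $r_1$.* Run successive trials, each with a new phase, until a trial ends with norm outside $[T/\alpha_1,r_1]$. Let $r^{(l)}$ be the norm after $l$ trials. Up to that stop, $(4/3)^l(r^{(l)})^{-\theta}$ is a supermartingale. So with probability at least $1-\delta$ we have $r^{(l)}\ge\delta^{1/\theta}(4/3)^{l/\theta}r$ throughout.

If $T<\alpha_1\delta^{1/\theta}r$, then on this event the norm exceeds $r_1$. The time taken is at most $\sum_lC_1/r^{(l)}\le C\delta^{-1/\theta}/r$.

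*Reaching $G$.* Start with norm above $r_1$. List the firms, beginning with one whose coordinate is largest in size, so that each later firm $i$ has $B_{il}\ne0$ for some earlier $l$. Irreducibility allows this. By (4), the first firm has $|z_i|\ge a_1=(1-\beta)r_1$.

Suppose the $j$th firm $i$ has $|z_i|\ge a_j$ when its turn comes. Its better replies have length at least $a_j$. Discard those that leave $w_i$, or any $z_l$ depending on $w_i$, within $a_{j+1}$ of zero. For $a_{j+1}=ca_j$ with $c<1$ small, a set of length at least $a_j/2$ remains. If every firm in turn moves into this set, the hypothesis holds for the next firm, and the final state has all $|w_i|\ge a_0:=a_{n+1}$.

Better replies are accepted with probability at least $1/2$. So $G$ is reached within unit time with probability at least a constant $p>0$.

*Repeating.* Choose $N$ with $(1-p)^N\le\delta$, and alternate the last two steps up to $N$ times, using $\delta/N$ in the first of them. By (6), a unit time attempt ends with norm above $\min(\delta/N,r_1)$ except with probability $2\delta/N$. For large $C_\delta$ and $T\le r/C_\delta$, the process therefore reaches $G$ by time $C_\delta/r$ except with probability $4\delta$. Since $\delta$ is arbitrary, the lemma follows. □

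We also need a crude bound on $V$ that holds whatever the firms accept. Start from $\|w\|\le\rho$, and let $\xi_j(t)$ now denote the smallest size of any candidate received by firm $j$ by time $t$. Then
$$V(w_t)\le V(w)Y_t,\qquad Y_t=\prod_j\max(1,\rho/\xi_j(t))^{\gamma_j}.$$
Fix $q>1$ with all $q\gamma_j<1$. The $\xi_j$ are independent and $P(\xi_j(t)\le a)\le2at$, so $EY_t^q\le C(1+\rho t)^n$. Since $Y$ is nondecreasing, Hölder's inequality gives, for any finite random time $\upsilon$ and any event $\mathcal E$,
$$E[V(w_\upsilon);\mathcal E]\le CV(w)\sum_{l\ge0}(2+l)^n\,P(\mathcal E,\ \rho\upsilon\ge l)^{1-1/q}.\tag{7}$$

Let $\tau(\rho)$ be the first time at which $\|w_t\|\le\rho$.

**Lemma 8.** *Fix exponents as in Lemma 5, let $C_0\ge1$ be the constant of that lemma, and let $H>1$. There is $\alpha>0$ such that the following holds whenever $K\ge1/\alpha$, $\rho\le\alpha$ and $T\le\alpha\rho$. From any $w$ with $0<\|w\|\le\rho$ and $V(w)<\infty$, the time $\tau=\tau(\rho/H)$ satisfies*
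$$E[V(w_\tau);\tau<\tau_G]\le(C_0+1)V(w).$$

*Proof.* The event $\tau<\zeta$ contributes at most $C_0V(w)$. It remains to treat $\mathcal E=\{\zeta\le\tau<\tau_G\}$.

Let $\upsilon=\min(\tau,\tau_G)$. Before $\upsilon$ the norm exceeds $\rho/H$. So for small $\alpha$, repeated use of Lemma 7 gives
$$P(\rho\upsilon>lHC_{1/2})\le2^{-l},\qquad l=1,2,\dots\tag{8}$$
By (7), (8) and dominated convergence, it suffices to show that $P(\mathcal E)\to0$ uniformly as $\alpha\to0$.

Let $h>0$, $\delta>0$ and $M>1$, and take $\alpha$ small. From a state of norm above $M\rho$, Lemma 7 and (6) give $P(\tau<\tau_G)\le\delta+2C_\delta/M$. Apply this at time $\zeta$, and apply Lemma 6 with $t=h/\rho$ and $a=M\rho$. We obtain
$$P(\mathcal E)\le P(\rho\upsilon>h)+\delta+\frac{2C_\delta}{M}+C\big(h\alpha+\alpha+\sqrt{Mh\alpha}+M\alpha\big).$$
Choosing $h$, $\delta$, $M$ and $\alpha$ in that order makes this as small as we wish. □

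### 6.3 Main Theorem

**Theorem 2.** *In the market (3), fix the matrix $(s_{ij})$ and the type of each firm, with all $b_j>0$. Each statement below holds for every $K$-lopsided market with these data, once $K$ is large enough.*

*(a) Suppose $\kappa>1$, and fix $\kappa'\in(1,\kappa)$ before choosing $K$. There is a constant $C$, depending on the market, such that*
$$P^T(\|x\|\le\varepsilon)\le C\varepsilon^{\kappa'-1}\qquad\text{whenever }0<T\le\varepsilon.$$
*Hence every limit point of $P^T$ gives the unique Nash equilibrium probability zero.*

*(b) Suppose $\kappa<1$ and the market is bipartite. Then $P^T$ converges to the point mass at the equilibrium.*

*(c) Whatever the value of $\kappa$, the process with $T=0$, started at any other state, almost surely fails to converge to the equilibrium.*

*Proof.* (a) Choose exponents as in Lemma 5 with $\Gamma=\sum_j\gamma_j>\kappa'$, and choose $H$ with $H^{\Gamma-\kappa'}\ge C_0+1$. Take $\alpha$ from Lemma 8, and let $K\ge\max(K_1,1/\alpha)$. Put
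$$\rho_l=\min(\alpha,a_0/2)\,H^{-l},\qquad \Lambda=\max(1,\,1/\alpha,\,HC_{1/2}).$$
Consider any $l$ with $\rho_l\ge\Lambda T$.

Start from any $w\neq0$ with $V(w)<\infty$. By Lemma 7, the time $\min(\tau(\rho_0),\tau_G)$ has a uniform exponential tail. So (7), with $\rho=1$, gives $E[V(w_{\tau(\rho_0)});\tau(\rho_0)<\tau_G]\le CV(w)$. Now apply Lemma 8 $l$ times. Since $V\ge\rho_l^{-\Gamma}$ at time $\tau(\rho_l)$,
$$P(\tau(\rho_l)<\tau_G)\le C(C_0+1)^l\rho_l^{\Gamma}\,V(w)\le C\rho_l^{\kappa'}V(w).$$

Let $S_l=\{\rho_{l+1}<r\le\rho_l\}$. From any point of $S_l$, the set $G$ is reached within time $C_{1/2}/\rho_{l+1}$ with probability at least $1/2$. The expected time spent in $S_l$ before $\tau_G$ is therefore at most $C\rho_l^{\kappa'-1}V(w)$.

For a recurrent chain, the invariant measure of a set is the integral over $G$, against that measure, of the expected number of visits to the set up to the first return to $G$ [9, Theorem 10.0.1]. Here $G$ has positive Lebesgue measure and is disjoint from $S_l$. Conditioning on the first move out of $G$, we get
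$$P^T(S_l)\le C\rho_l^{\kappa'-1}\sup_{w\in G}\sum_i\int_{-1}^1V(y,w_{-i})\,dy\le C\rho_l^{\kappa'-1}.$$
Summing over $l$ yields, for every $\varepsilon>0$,
$$P^T(\Lambda T<r\le\varepsilon)\le C\varepsilon^{\kappa'-1}.\tag{9}$$

It remains to treat $D=\{r\le\Lambda T\}$. We may assume $2\Lambda T\le1$, since otherwise the bound is trivial. Constants may now depend on the market.

At a state in $D$, a candidate in $(\Lambda T,2\Lambda T)$ changes a firm's profit by at most $CT$, because profits are Lipschitz. It is thus accepted with probability at least $c$. So $S=\{\Lambda T<r\le2\Lambda T\}$ is entered at rate at least $cT\,P^T(D)$.

In $S$, better replies fill intervals of length at most $CT$, and errors have rate at most $4nT$. So $S$ is left at rate at most $CT\,P^T(S)$. By (9), $P^T(D)\le CP^T(S)\le CT^{\kappa'-1}$. Together with (9), this proves (a).

(c) By Lemma 7, the process reaches $G$ almost surely from every nonzero state. It almost surely never lands on $0$, so it visits $G$ at arbitrarily late times.

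(b) Take $K\ge\max(K_1,12/(1-\beta))$ so large that $\kappa_K<1$, and let $\mu$ be invariant for $T=0$. By Lemma 4 and Lemma 1(ii), the flux of $O$ is zero. Each state of $O$ has exit rate at least $\sum_jb_jw_j>0$. Hence $\mu(O)=0$.

We claim that $O$ is reached with positive probability from every $w\ne0$. First go to $G$, where no coordinate vanishes. Then, while some coordinate is negative, choose $l$ with $|w_l|=r$.

- If $w_l>0$, let firm $l$ descend into $(\beta r,(1+\beta)r/2)$.
- If $w_l<0$, let it rebound into $(0,r)$.

Both are intervals of better replies, by (4) and Lemma 3. A negative coordinate stays fixed until it becomes positive, while each descent shrinks a positive coordinate by a fixed factor. So the procedure reaches $O$ in boundedly many steps.

Invariance and $\mu(O)=0$ now force $\mu(w\ne0)=0$. Lemma 1 completes the proof. □

## 7 Examples – Bertrand Equilibrium

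In each example the market is $K$-lopsided with $K$ large.

### 7.1 Duopoly

Let one firm be loose and the other tight. Then $b_1,b_2<1$, so $\kappa<1$. The distributions $P^T$ converge to equilibrium, although noiseless play started elsewhere returns to $G$ at arbitrarily late times.

### 7.2 Three Firms on a Street

Let the middle firm be tight and the outer firms loose. Neighbors have cross-price effect $s\in(0,1/2)$, and the outer firms do not compete with each other. Then
$$\kappa=\frac{2s}{1+s}+\frac{2s}{1+2s}.$$
The dynamic finds the equilibrium if $s<(\sqrt{17}-1)/8\approx0.390$, and misses it if $s$ is larger than this value. By Theorem 2(a), the failure persists if the outer firms compete slightly.

### 7.3 Many Firms on a Circle

Place an even number $n\ge4$ of firms on a circle, with alternating types. Give each a cross-price effect $s/2$ on each neighbor, where $0<s<1$. Then $\kappa=ns/(1+s)$, and the threshold is
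$$s=\frac1{n-1}.$$
However small the contraction factor $s$ of the best response map, the dynamic fails in a large enough market.

In the last two examples the matrix $(s_{ij})$ is symmetric. If the capacity constraints are removed, the game has the strictly concave potential
$$\Phi(x)=-\sum_i(\lambda_ix_i+x_i^2)+\sum_{i<j}s_{ij}x_ix_j.$$
It is then compatible in the sense of [6, section 6]. The density of $P^T$ is proportional to $e^{\Phi/T}$, and it concentrates on the equilibrium of the unconstrained game. The failure is therefore caused by the capacity constraints.

## 8 Conclusion

Nash connectedness ensures that the stochastic response dynamic can come close to equilibrium, but not that it spends its time there. Even strictly dominant actions do not ensure this, unless the overshoot of better replies passes the integral test of Theorem 1. In bipartite linear markets with sufficiently lopsided capacity kinks, the dividing line is $\kappa=1$.

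We have not treated the case $\kappa=1$, moderately lopsided kinks, or convergence when firms of the same type compete. Our results concern the stationary distributions and the noiseless process, and we have not analyzed particular schedules for reducing the noise over time.
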